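\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage,enumitem}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Rank}{\mathrm{Rank}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Pr}{\mathbb{P}}

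\begin{document}

\title{Tight list replicability bounds for majority votes of linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the margin is close to $1$, half-spaces in $\R^d$ can be learned list replicably with lists of size $\lceil d/2\rceil+1$, yet a learner that outputs linear classifiers needs lists of size $d$. We ask what happens in between: how short can the list be if the learner outputs majority votes of at most $k$ linear classifiers?

For every odd $k$, the answer is exactly $\min\{d,\lceil \frac{d+1}{2}+\frac{d}{2k}\rceil\}$. Arbitrary functions of $k$ linear forms improve on this by at most one. The lower bounds come from a sharp covering theorem for subsets of the sphere that stay antipodal-free under a projection to $k$ dimensions. Its extreme cases are the hemisphere covering theorem of Blondal, Hatami, Hatami, Lalov, and Tretiak and the local Borsuk-Ulam theorem. We also show that for all margins $\gamma$ above an absolute constant, and all $d\ge5$ and $k\ge3$, voting shortens the list by $\Theta(\min\{d,k/(1-\gamma^2)\})$.
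\end{abstract}

\section{Introduction}

Two runs of a learning algorithm on independent samples rarely return the same hypothesis. \emph{List replicability}~\cite{CMY23,DPVV23} asks for the next best thing: for each data distribution, the output should almost always belong to a short list of accurate hypotheses. The length of the shortest such list is governed by topology. A learner induces a cover of the space of realizable distributions, and the list must be long wherever many sets of this cover meet.

For large-margin half-spaces in $\R^d$, the relevant space is the sphere $\bbS^{d-1}$, and two covering theorems apply to it. The local Borsuk-Ulam theorem~\cite{CCMY24} implies that every learner needs lists of size $\lceil d/2\rceil+1$~\cite{BHH25}. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHH26} showed that this size is attained when the margin is close to $1$. They also proved a stronger theorem for covers by subsets of open hemispheres, and deduced that a learner which outputs linear classifiers needs lists of size $d$, whatever the margin.

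Thus the data are linearly separable with room to spare, and yet non-linear hypotheses halve the list. How much non-linearity does this take? A natural first step beyond a single linear classifier is a majority vote of $k$ of them. The two covering theorems do not decide whether a fixed number of voters saves nothing, a constant, or a constant fraction of the list.

We answer this question exactly. For margins close to $1$, three voters bring the list down to about $2d/3$, five to about $3d/5$, and any odd number $k$ to about $d/2+d/(2k)$. The majority rule is essentially the best way to combine them. A learner may output arbitrary functions of $k$ linear forms, such as neural networks of any depth with $k$ units in the first layer, and may have any error below $1/2$, and it will still save at most one further hypothesis.

The lower bounds rest on a new sphere covering theorem. It concerns sets that can be told apart from their antipodes by looking at a $k$-dimensional projection, where the projection may vary from set to set. The case $k=1$ is the hemisphere theorem, the case $k=d$ is the local Borsuk-Ulam theorem, and the bound is attained for every $d$ and every odd $k$.

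Finally, we let the margin $\gamma$ vary. Once $\gamma$ exceeds an absolute constant, the number of hypotheses saved by $k\ge3$ voters has order $\min\{d,k/(1-\gamma^2)\}$.

\paragraph{Paper organization}
Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:main} states the covering theorem (Theorem~\ref{thm:cover}) and the three results on learning (Theorems~\ref{thm:majority}, \ref{thm:rank} and~\ref{thm:margin}), and compares them with earlier work. The covering theorem is proved in Section~\ref{sec:cover}. Section~\ref{sec:framework} contains the translations between learners and covers that all three applications use, and Sections~\ref{sec:majority}, \ref{sec:rank} and~\ref{sec:margin} prove the applications in turn.

\subsection{Preliminaries}\label{sec:prelims}

Throughout, $d\ge2$ and $k\ge1$ are integers. We write $|x|$ for the Euclidean norm, $\hat x\coloneqq x/|x|$ for the direction of a nonzero vector, and $t_+\coloneqq\max\{t,0\}$. All projections are orthogonal.

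\paragraph{Large-margin half-spaces.}
For a margin $\gamma\in(0,1)$ and $w\in\bbS^{d-1}$, the partial concept $c_w$ labels $x\in\bbS^{d-1}$ by $\sign\inp{w}{x}$ if $|\inp{w}{x}|\ge\gamma$, and is undefined at $x$ otherwise. The class of all $c_w$ is $\cH^d_\gamma$. We reserve the letter
\[
\theta\coloneqq\sqrt{1-\gamma^2}.
\]
The cap $\{x\in\bbS^{d-1}:\inp{w}{x}\ge\gamma\}$ has diameter $2\theta$, and it contains the direction of every vector within distance $\theta$ of $w$.

A distribution $\mu$ on $\bbS^{d-1}\times\{\pm1\}$ is \emph{realizable} if every finite sample from it is almost surely labeled by some $c_w$. A \emph{hypothesis} is a Borel function $h\colon\bbS^{d-1}\to\{\pm1\}$, and $\loss_\mu(h)\coloneqq\Pr_{(x,y)\sim\mu}[h(x)\ne y]$.

\paragraph{Families of hypotheses.}
A \emph{linear classifier} equals $1$ where $\inp{u}{x}\ge0$ and $-1$ elsewhere, for some $u\ne0$. We consider three families.
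\begin{itemize}
\item $\Maj_k$ consists of the majority votes of an odd number, at most $k$, of linear classifiers.
\item $\Rank_k$ consists of the hypotheses $h(x)=g(Px)$, where $P$ is a projection of rank at most $k$ and $g$ is any Borel function with values $\pm1$. These are the functions of $k$ linear forms.
\item $\Hom_k$ consists of those members of $\Rank_k$ for which $g$ is homogeneous, meaning that $g(tz)=g(z)$ for all $t>0$. It contains every Boolean function of $k$ linear classifiers.
\end{itemize}
We have $\Maj_k\subseteq\Hom_k\subseteq\Rank_k$. The same formulas define these hypotheses on all of $\R^d$.

\paragraph{List replicability.}
We use the standard definition~\cite{CMY23,DPVV23}, and keep track of the family from which the outputs are taken.

\begin{definition}
A possibly randomized learning rule $\cA$ is $(\epsilon,L)$-\emph{list replicable} for $\cH^d_\gamma$ if for every $\delta>0$ there is an $n$ with the following property. Each realizable $\mu$ has a list of at most $L$ hypotheses, all of loss at most $\epsilon$, that contains $\cA(S)$ with probability at least $1-\delta$ when $S\sim\mu^n$.

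For a family $\cF$ of hypotheses, $\LR_\cF(\cH^d_\gamma,\epsilon)$ is the least $L$ attained by such a rule with all its outputs in $\cF$, and $\LR_\cF(\cH^d_\gamma)\coloneqq\sup_{\epsilon>0}\LR_\cF(\cH^d_\gamma,\epsilon)$. We omit $\cF$ when the outputs are unrestricted.
\end{definition}

\paragraph{Topological terminology.}
The \emph{overlap degree} of a cover is the largest number of its sets that share a point. A set $A$ is \emph{antipodal-free} if $A\cap(-A)=\varnothing$. We refine this notion as follows.

\begin{definition}
A set $A\subseteq\bbS^{d-1}$ is \emph{$k$-antipodal-free} if there is a projection $P$ of rank at most $k$ such that
\[
P(w+w')\ne0\qquad\text{for all }w,w'\in A.
\]
It is \emph{strongly $k$-antipodal-free} if $P$ can be chosen so that $P(w+tw')\ne0$ for all $w,w'\in A$ and all $t\in[0,1]$.
\end{definition}

The first condition says that $P(A)$ is antipodal-free. The second says that $P(A)$ avoids the origin and that its set of directions is antipodal-free. In particular, the strongly $1$-antipodal-free sets are the subsets of open hemispheres, and the strongly $d$-antipodal-free sets are all the antipodal-free sets.

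\section{Main Results}\label{sec:main}

\subsection{A covering theorem for projections}

The following two bounds are known, and both are sharp.

\begin{theorem}[\cite{CCMY24,BHH26}]\label{thm:known}
Let $L$ be the overlap degree of a finite open cover of $\bbS^{d-1}$. If all the sets are antipodal-free, then $L\ge\lceil d/2\rceil+1$. If each set lies in an open hemisphere, then $L\ge d$.
\end{theorem}

The first bound is the local Borsuk-Ulam theorem of~\cite{CCMY24}. In an equivalent form it goes back to \v{S}\v{c}epin, Izydorek, and Jaworowski~\cite{Sce74,IJ95,Jaw00}; see~\cite{STV09} for the history. The second is the main topological result of~\cite{BHH26}. We determine what lies between them. Define
\[
\Lambda(d,k)\coloneqq\min\left\{d,\ \left\lceil\frac{d+1}{2}+\frac{d}{2k}\right\rceil\right\}.
\]

\begin{restatable}{theorem}{covertheorem}\label{thm:cover}
Let $A_1,\dots,A_m$ be an open cover of $\bbS^{d-1}$ with overlap degree $L$.
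\begin{enumerate}[label=\textup{(\roman*)}]
\item If every $A_j$ is $k$-antipodal-free, then $L\ge\frac d2+\frac d{2k}$.
\item If every $A_j$ is strongly $k$-antipodal-free, then $L\ge\Lambda(d,k)$.
\end{enumerate}
\end{restatable}

Since $\Lambda(d,1)=d$ and $\Lambda(d,d)=\lceil d/2\rceil+1$, part (ii) contains both halves of Theorem~\ref{thm:known}. The covers built in Sections~\ref{sec:majority} and~\ref{sec:rank} show that (ii) is sharp for all $d$ and all odd $k$, and that (i), rounded up, is sharp to within one for all $d$ and $k$.

\subsection{Majority votes}

Restricting the outputs of a learner can lengthen its lists. This was observed for singletons in~\cite{CMY23}; see also~\cite{Zha26}. For half-spaces, the two extremes are understood.

\begin{theorem}[\cite{BHH25,BHH26}]\label{thm:extremes}
Let $\epsilon\in(0,1/2)$. Then $\LR_{\Maj_1}(\cH^d_\gamma,\epsilon)=d$ for every $\gamma\in(0,1)$, whereas $\LR(\cH^d_\gamma,\epsilon)=\lceil d/2\rceil+1$ when $\gamma$ is sufficiently close to $1$ in terms of $d$.
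\end{theorem}

Our main application gives the exact list size for every number of voters, for margins close to $1$.

\begin{restatable}{atheorem}{majoritytheorem}\label{thm:majority}
Let $k$ be odd. For every $\gamma\in(0,1)$ there is an $\epsilon=\epsilon(\gamma,d)>0$ such that
\[
\LR_{\Hom_k}(\cH^d_\gamma,\epsilon)\ge\Lambda(d,k).
\]
Conversely, there is a $\gamma_0(d)<1$ such that $\LR_{\Maj_k}(\cH^d_\gamma,0)\le\Lambda(d,k)$ for all $\gamma\in(\gamma_0(d),1)$. Hence, for these margins,
\[
\LR_{\Maj_k}(\cH^d_\gamma)=\LR_{\Hom_k}(\cH^d_\gamma)=\min\left\{d,\ \left\lceil\frac{d+1}{2}+\frac{d}{2k}\right\rceil\right\}.
\]
\end{restatable}

For example, the optimal list sizes in dimension $100$ are as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
voters & 1 & 3 & 5 & 7 & 25 & 99 & 101\\ \hline
list size & 100 & 68 & 61 & 58 & 53 & 52 & 51
\end{tabular}
\end{center}
Three voters already give about two thirds of the total possible saving, while the unrestricted optimum of $51$ requires $101$ of them.

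\subsection{Arbitrary functions of few linear forms}

The lower bound of Theorem~\ref{thm:majority} assumes homogeneous hypotheses and small error. Dropping both assumptions is worth at most one hypothesis. The next result also covers even $k$.

\begin{restatable}{atheorem}{ranktheorem}\label{thm:rank}
For every $k\ge1$, $\gamma\in(0,1)$ and $\epsilon\in[0,1/2)$,
\[
\LR_{\Rank_k}(\cH^d_\gamma,\epsilon)\ge\left\lceil\frac d2+\frac d{2k}\right\rceil.
\]
If $\gamma$ is sufficiently close to $1$ in terms of $d$, then $\LR_{\Rank_k}(\cH^d_\gamma,0)\le\lceil\frac d2+\frac d{2k}\rceil+1$.
\end{restatable}

The case $k=1$ recovers the lower bound for linear classifiers in Theorem~\ref{thm:extremes}. The upper bound uses only signs of polynomials of degree at most three.

\subsection{The role of the margin}

As in Theorem~\ref{thm:extremes}, the upper bounds above require a margin that depends on the dimension. For a fixed number of voters this is unavoidable. The next theorem gives the trade-off between list size, number of voters, and margin.

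\begin{restatable}{atheorem}{margintheorem}\label{thm:margin}
For every $k\ge1$ and $\gamma\in(0,1)$,
\[
\LR_{\Rank_k}(\cH^d_\gamma)\ge d-\frac{k}{1-\gamma^2}.
\]
Conversely, there are absolute constants $c>0$ and $\gamma_1<1$ such that for all $d\ge5$, $k\ge3$ and $\gamma\in[\gamma_1,1)$,
\[
\LR_{\Maj_k}(\cH^d_\gamma,0)\le d-c\min\left\{d,\frac{k}{1-\gamma^2}\right\}.
\]
\end{restatable}

In this range, then, each of the three families saves $\Theta(\min\{d,k/(1-\gamma^2)\})$ hypotheses over linear classifiers. In particular, a constant fraction of the list is saved if and only if $k=\Omega((1-\gamma)d)$.

\subsection{Open Questions}

For even $k$, the best bound in Theorem~\ref{thm:cover}(ii) lies between $\Lambda(d,k)$ and $\Lambda(d,k-1)$. When $k=2$ it is $\Lambda(d,1)=d$, because an antipodal-free open subset of the circle is a disjoint union of arcs that lie in open half-circles.

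\begin{question}
For even $k\ge4$, what is the least overlap degree of an open cover of $\bbS^{d-1}$ by strongly $k$-antipodal-free sets? Is it $(5/8+o(1))d$ when $k=4$?
\end{question}

The lower bound in Theorem~\ref{thm:margin} uses an error that is exponentially small in $d$.

\begin{question}
For fixed $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$, is $\LR_{\Maj_3}(\cH^d_\gamma,\epsilon)=d-O(1)$?
\end{question}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

\covertheorem*

The hemisphere theorem is proved in~\cite{BHH26} by using a partition of unity to build a map that must be surjective, but whose image would have measure zero if the overlap were small. We carry out this plan on \emph{pairs} of points, with a map that has two components. The first is symmetric, and forces the two points to have at least $d/k$ sets in common. The second is antisymmetric, and forces them to meet at least $d$ sets in total. Adding the two counts gives $2L\ge d+d/k$.

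To enforce both conditions at the same pair, we use a version of Borsuk's odd degree theorem for an involution with fixed points. Congruences of this kind are standard in equivariant degree theory~\cite{IV03}. We include a proof of the case we need.

\begin{lemma}\label{lem:degree}
Let $U,V\colon\R^d\times\R^d\to\R^d$ be continuous, with $U(x',x)=U(x,x')$ and $V(x',x)=-V(x,x')$, and put $\Phi\coloneqq(U,V)$. Let $D\subseteq\R^d\times\R^d$ be a bounded open set that is invariant under $(x,x')\mapsto(x',x)$, and suppose that for some $R>0$ we have $(x,x)\in D$ exactly when $|x|<R$. If $u_0\in\R^d$ satisfies
\[
(u_0,0)\notin\Phi(\partial D)\qquad\text{and}\qquad\inp{U(x,x)-u_0}{x}>0\ \text{ whenever }|x|=R,
\]
then $\Phi(D)$ contains a neighborhood of $(u_0,0)$.
\end{lemma}

\begin{proof}
The Brouwer degree is locally constant in the target point, so it suffices to show that $\deg(\Phi,D,(u_0,0))$ is odd. This degree and both displayed conditions are unaffected by perturbations that are uniformly small on $\overline D$. Approximating by polynomials and symmetrizing, we may assume that $\Phi$ is smooth. For a small vector $a\in\R^d$ and a small matrix $M\in\R^{d\times d}$, consider the equation
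\begin{equation}\label{eq:perturb}
\Phi(x,x')+\bigl(a,\,M(x-x')\bigr)=(u_0,0),\qquad(x,x')\in D.
\end{equation}

When $x\ne x'$, the left side is a submersion in $(a,M)$. By parametric transversality, for almost all $(a,M)$ the solutions with $x\ne x'$ are nondegenerate. They are matched in pairs by the swap.

The solutions with $x=x'$ are the zeros of $x\mapsto U(x,x)+a-u_0$ in the ball $|x|<R$. This map points outward on the boundary of the ball, so it has degree $1$. By Sard's theorem, for almost all small $a$ its zeros are nondegenerate, and hence odd in number. At each of them, the symmetries of $U$ and $V$ make the derivative of the left side of~\eqref{eq:perturb} block diagonal in the coordinates $(x+x',x-x')$. The first block is invertible by the choice of $a$. The second is a fixed matrix plus $M$, so it is invertible for almost all $M$.

Choosing first $a$ and then $M$ generically, we find that~\eqref{eq:perturb} has an odd number of solutions, all nondegenerate. Thus the degree is odd.
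\end{proof}

\paragraph{Notation for both parts.}
Let $P_j$ be a projection witnessing the assumption on $A_j$, and let $E_j$ be its range. Let $f_1,\dots,f_m$ be a smooth partition of unity on $\bbS^{d-1}$, where $f_j$ has compact support $K_j\subseteq A_j$. For $x\in\R^d\setminus\{0\}$ put
\[
\sigma(x)\coloneqq\{j\in[m]:f_j(\hat x)>0\},
\]
and put $\sigma(0)\coloneqq\varnothing$. Then $|\sigma(x)|\le L$. Call a pair $(x,x')$ \emph{spanning} if $\sum_{j\in\sigma(x)\cap\sigma(x')}E_j=\R^d$. Such a pair has $|\sigma(x)\cap\sigma(x')|\ge d/k$, so
\begin{equation}\label{eq:count}
|\sigma(x)\cup\sigma(x')|\le2L-\frac dk\qquad\text{for every spanning pair.}
\end{equation}
Fix a point $u_0\in\R^d$ outside all proper subspaces of the form $\sum_{j\in J}E_j$ with $J\subseteq[m]$. Fix also $a_0,a_1,\dots,a_m\in\R^d$ in general position: every subfamily of at most $d$ of them is linearly independent, and every subfamily of at most $d+1$ is affinely independent.

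\begin{proof}[Proof of Theorem~\ref{thm:cover}(i)]
Suppose that $2L-d/k<d$. Put $F_j(x)\coloneqq|x|f_j(\hat x)$, with $F_j(0)\coloneqq0$, and define $\Phi=(U,V)$ by
\[
U(x,x')\coloneqq\sum_{j=1}^mF_j(x)F_j(x')\,P_j(x+x'),\qquad
V(x,x')\coloneqq\sum_{j=1}^m\bigl(F_j(x)-F_j(x')\bigr)a_j.
\]
If $(x,x')$ is not spanning, then $U(x,x')$ lies in one of the proper subspaces avoided by $u_0$. If it is spanning, then by~\eqref{eq:count} the vector $V(x,x')$ is a combination of fewer than $d$ of the $a_j$. So the image of $\Phi$ lies in finitely many proper subspaces of $\R^{2d}$. We reach a contradiction by checking the assumptions of Lemma~\ref{lem:degree}.

By compactness there is an $\alpha>0$ with $|P_j(w+w')|\ge\alpha$ for all $j$ and all $w,w'\in K_j$. Suppose that $F_j(x)=F_j(x')$ for every $j$. Summing over $j$ gives $|x|=|x'|\eqqcolon r$. Some $j$ has $F_j(x)\ge r/m$, and therefore
\[
\inp{U(x,x')}{x+x'}=\sum_{j=1}^mF_j(x)^2\,|P_j(x+x')|^2\ge\frac{\alpha^2r^4}{m^2}.
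\]
Since $|x+x'|\le2r$, there is an $R>0$ such that
\begin{equation}\label{eq:outward1}
\inp{U(x,x')-u_0}{x+x'}>0\quad\text{whenever }|x|=R\text{ and }F_j(x)=F_j(x')\text{ for all }j.
\end{equation}
Let $D\coloneqq\{(x,x'):|x|<R,\ |x'|<R\}$. Taking $x'=x$ in~\eqref{eq:outward1} gives the condition on the diagonal. If $\Phi(x,x')=(u_0,0)$, then the pair is spanning, so fewer than $d$ of the $a_j$ occur in $V(x,x')=0$. Their linear independence gives $F_j(x)=F_j(x')$ for all $j$. Hence $|x|=|x'|$, and~\eqref{eq:outward1} shows that $(x,x')\notin\partial D$. By Lemma~\ref{lem:degree}, the image of $\Phi$ has nonempty interior, a contradiction.
\end{proof}

To gain the extra unit in part (ii), we use weights that sum to $1$, so that affine independence can replace linear independence. This requires an additional weight $F_0$ near the origin. The strong assumption on the sets lets us make $U$ ignore any point at which $F_0$ is positive.

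\begin{proof}[Proof of Theorem~\ref{thm:cover}(ii)]
Suppose that $L<\Lambda(d,k)$. Then $L\le d-1$ and $2L-d/k<d+1$, so~\eqref{eq:count} gives
\begin{equation}\label{eq:count2}
|\sigma(x)\cup\sigma(x')|\le d\qquad\text{for every spanning pair.}
\end{equation}
Let $\eta\coloneqq1/(2m)$. For $x\in\R^d$ and $j\in[m]$, define
\begin{align*}
F_0(x)&\coloneqq(1-|x|)_+, & F_j(x)&\coloneqq\min\{|x|,1\}\,f_j(\hat x),\\
q(x)&\coloneqq(|x|-1)_+\,\hat x, & \lambda_j(x)&\coloneqq(|x|-1)_+\,(f_j(\hat x)-\eta)_+,
\end{align*}
where the values at $x=0$ are given by continuity. These functions are locally Lipschitz, $F_0+\dots+F_m=1$, and $q$ and $\lambda_j$ vanish on the unit ball. Put $G(x)\coloneqq\sum_{j=0}^mF_j(x)a_j$, and define $\Phi=(U,V)$ by
\[
U(x,x')\coloneqq\sum_{j=1}^m\bigl(\lambda_j(x)+\lambda_j(x')\bigr)P_j\bigl(q(x)+q(x')\bigr),\qquad
V(x,x')\coloneqq G(x)-G(x').
\]
Finally, let $\Delta(x,x')\coloneqq\max_{0\le j\le m}|F_j(x)-F_j(x')|$.

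\begin{claim}\label{claim:close}
There is an $R>1$ such that every pair with $\Delta(x,x')\le\eta$ satisfies the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $U(x,x')\in\sum_{j\in\sigma(x)\cap\sigma(x')}E_j$.
\item If $\max\{|x|,|x'|\}=R$, then $\inp{U(x,x')-u_0}{q(x)+q(x')}>0$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim]
If $\lambda_j(x)>0$, then $|x|>1$ and $F_j(x)=f_j(\hat x)>\eta$. Hence $F_j(x')>0$, and $j\in\sigma(x)\cap\sigma(x')$. The same holds if $\lambda_j(x')>0$, which proves (a).

By compactness there is an $\alpha>0$ with $|P_j(w+tw')|\ge\alpha$ for all $j$, all $w,w'\in K_j$ and all $t\in[0,1]$. Suppose that $|x'|\le|x|=R$, and pick $j$ with $f_j(\hat x)\ge1/m=2\eta$. Then $\lambda_j(x)\ge\eta(R-1)$, and by the previous paragraph $\hat x$ and $\hat x'$ both lie in $K_j$. Moreover, $q(x)+q(x')=(R-1)(\hat x+t\hat x')$ for some $t\in[0,1]$. Thus
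\[
\inp{U(x,x')}{q(x)+q(x')}=\sum_{i=1}^m\bigl(\lambda_i(x)+\lambda_i(x')\bigr)\bigl|P_i\bigl(q(x)+q(x')\bigr)\bigr|^2\ge\eta\alpha^2(R-1)^3.
\]
For large $R$ this exceeds $2(R-1)|u_0|$, which proves (b).
\end{proof}

We apply Lemma~\ref{lem:degree} to
\[
D\coloneqq\{(x,x'):|x|<R,\ |x'|<R,\ \Delta(x,x')<\eta\}.
\]
The condition on the diagonal is Claim~\ref{claim:close}(b) with $x'=x$. Suppose that some $(x,x')\in\partial D$ has $\Phi(x,x')=(u_0,0)$. By (b), both points have norm less than $R$, so $\Delta(x,x')=\eta$. By (a), the pair is spanning. The numbers $F_j(x)-F_j(x')$, for $0\le j\le m$, therefore sum to zero, are not all zero, and by~\eqref{eq:count2} include at most $d+1$ nonzero values. Then $V(x,x')=0$ contradicts the affine independence of the $a_j$. Hence Lemma~\ref{lem:degree} applies, and $\Phi(D)$ has nonempty interior.

To finish, we show that $\Phi(D)$ has measure zero. First consider the pairs in $D$ with $|x|\ge1$ and $|x'|\ge1$. If the pair is not spanning, then by (a) the vector $U(x,x')$ lies in one of finitely many proper subspaces. If it is spanning, then $F_0(x)=F_0(x')=0$ and~\eqref{eq:count2} show that $V(x,x')$ is a combination of at most $d$ of the $a_j$ with coefficients summing to zero. Such combinations fill finitely many subspaces of dimension at most $d-1$. So the image of these pairs has measure zero.

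Next consider the pairs with $|x'|<1$. Here $U(x,x')=U(x,0)$. The point $G(x')$ is a convex combination of at most $L+1\le d$ of the $a_j$, so it lies in one of finitely many affine hyperplanes $H\subset\R^d$. Thus $\Phi(x,x')$ lies in the image of one of the maps
\[
\R^d\times H\to\R^{2d},\qquad(x,z)\mapsto\bigl(U(x,0),\,G(x)-z\bigr).
\]
Each of these is locally Lipschitz on a space of dimension $2d-1$, so its image has measure zero. The pairs with $|x|<1$ are handled symmetrically, and we have reached a contradiction.
\end{proof}

\section{Learners and covers}\label{sec:framework}

The correspondence between list replicable learners and covers of small overlap is due to~\cite{CMY23,CCMY24}, and was adapted to half-spaces in~\cite{BHH25,BHH26}. In this section we state its two directions in a form that records the output family.

Let $\mu_w$ be the distribution of $(x,c_w(x))$ when $x$ is uniform on the set where $c_w$ is defined. The map $w\mapsto\mu_w$ is continuous in total variation. Let $\nu$ be the uniform probability measure on $\bbS^{d-1}$. If $c_w$ is defined and differs from $h$ throughout a set $X$, then $\loss_{\mu_w}(h)\ge\nu(X)$.

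\begin{lemma}\label{lem:lower}
Suppose that $\LR_\cF(\cH^d_\gamma,\epsilon)\le L$, and let $\epsilon_0>\epsilon$. Then there are an open cover $A_1,\dots,A_m$ of $\bbS^{d-1}$ with overlap degree at most $L$ and hypotheses $h_1,\dots,h_m\in\cF$ such that $\loss_{\mu_w}(h_j)<\epsilon_0$ for all $w\in A_j$.
\end{lemma}

\begin{proof}
Run the learner $\cA$ with some $\delta<1/(L+1)$ and the corresponding sample size $n$. For $h\in\cF$, let
\[
A_h\coloneqq\Bigl\{w\in\bbS^{d-1}:\Pr_{S\sim\mu_w^n}[\cA(S)=h]>\tfrac1{L+1}\ \text{ and }\ \loss_{\mu_w}(h)<\epsilon_0\Bigr\}.
\]
These sets are open by the continuity of $w\mapsto\mu_w$. They cover the sphere, since some hypothesis in the list of $\mu_w$ is output with probability at least $(1-\delta)/L>1/(L+1)$. No point lies in $L+1$ of them, since the output probabilities sum to at most $1$. Now pass to a finite subcover.
\end{proof}

For the other direction, say that $h$ \emph{fits} a set $O\subseteq\R^d$ if $h=1$ on $O$ and $h=-1$ on $-O$.

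\begin{definition}
Let $\rho\in(0,1]$. A \emph{$(\rho,L)$-scheme} in $\R^d$ over $\cF$ is a finite closed cover $C_1,\dots,C_m$ of $\bbS^{d-1}$ with overlap degree at most $L$, together with hypotheses $h_j\in\cF$ such that $h_j$ fits the open $\rho$-neighborhood of $C_j$ in $\R^d$.
\end{definition}

\begin{lemma}\label{lem:upper}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If there is a $(\rho,L)$-scheme in $\R^d$ over $\cF$ and $2\theta<\rho$, then $\LR_\cF(\cH^d_\gamma,0)\le L$.
\item Suppose that finitely many open sets $O_j\subseteq\R^d$ cover $\bbS^{d-1}$, that each point of the sphere lies in at most $L$ of them, and that each is fitted by a member of $\cF$. Then there is a $(\rho,L)$-scheme in $\R^d$ over $\cF$ for some $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By compactness, there is an $\eta\in(0,\rho-2\theta)$ such that no ball of radius $\eta$ meets more than $L$ of the sets $C_j$. Given a sample, the learner computes $z_S\coloneqq\frac1n\sum_iy_ix_i$, and outputs $h_j$ for the first $j$ such that $C_j$ contains the direction of $z_S$. If $z_S=0$, it outputs $h_1$.

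Let $\mu$ be realizable, and let $Z\subseteq\bbS^{d-1}$ and $\bar z$ be the support and the mean of the random vector $yx$. Two independent copies of $yx$ almost surely lie in a common cap of diameter $2\theta$. Hence $\inp{z}{z'}\ge1-2\theta^2>1/2$ for all $z,z'\in Z$. Averaging over $z'$ shows that $|\bar z|>1/2$, and that the direction $w$ of $\bar z$ satisfies $\inp{z}{w}\ge1-2\theta^2$. In other words, $|z-w|\le2\theta$ for all $z\in Z$.

Take as the list of $\mu$ those $h_j$ for which $C_j$ meets the open ball of radius $\eta$ about $w$. There are at most $L$ of them. Each fits $Z$, because $2\theta+\eta<\rho$, and so each has loss zero. The direction of $z_S$ is within $2|z_S-\bar z|/|\bar z|\le4|z_S-\bar z|$ of $w$, and $\mathbb E|z_S-\bar z|^2\le1/n$. By Markov's inequality, the output is outside the list with probability at most $16/(n\eta^2)$.

(b) By compactness, for some $\rho\in(0,1]$ the closed sets $C_j\coloneqq\{w\in\bbS^{d-1}:\operatorname{dist}(w,\R^d\setminus O_j)\ge\rho\}$ still cover the sphere.
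\end{proof}

\section{Proof of Theorem~\ref{thm:majority}}\label{sec:majority}

\majoritytheorem*

\paragraph{The lower bound.}
Put $\beta\coloneqq\theta/3$ and $\epsilon_0\coloneqq\frac12(\beta^2/2)^d$. By Lemma~\ref{lem:lower} and Theorem~\ref{thm:cover}(ii), the lower bound holds for every $\epsilon<\epsilon_0$ once we prove the following claim.

\begin{claim}
For every $h\in\Hom_k$, the set $\{w:\loss_{\mu_w}(h)<\epsilon_0\}$ is strongly $k$-antipodal-free.
\end{claim}

\begin{proof}
Write $h(x)=g(Px)$ with $g$ homogeneous. Suppose that $w$ and $w'$ belong to the set and that $P(w+tw')=0$ for some $t\in[0,1]$. For $\xi\in\R^d$ with $|\xi|<\beta$, let
\[
p(\xi)\coloneqq w-\beta w'+(t+\beta)\xi,\qquad p'(\xi)\coloneqq-w'+\xi.
\]
Then $Pp(\xi)=(t+\beta)Pp'(\xi)$, so $h$ gives the directions of $p(\xi)$ and $p'(\xi)$ the same label. On the other hand, $|p(\xi)-w|<3\beta=\theta$ and $|p'(\xi)+w'|<\theta$. So $c_w$ labels the first direction $1$, and $c_{w'}$ labels the second $-1$. For each $\xi$, therefore, $h$ makes one of two mistakes.

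One of these mistakes occurs for at least half of the $\xi$, by volume. Both $p$ and $p'$ multiply volumes by at least $\beta^d$, and both take values in the ball of radius $2$. The corresponding points thus fill at least a fraction $\frac12\beta^{2d}/2^d=\epsilon_0$ of that ball, and their directions have $\nu$-measure at least $\epsilon_0$. Hence $h$ has loss at least $\epsilon_0$ on $\mu_w$ or on $\mu_{w'}$, a contradiction.
\end{proof}

\paragraph{The upper bound.}
We start from the barycentric cover that shows the sharpness of the local Borsuk-Ulam theorem~\cite{IJ95,CCMY24}. For a set $J$ of coordinates and a subset $I\subseteq J$ with $1\le|I|\le|J|/2$, let
\[
O_{I,J}\coloneqq\{x:x_i>x_{i'}\text{ for all }i\in I\text{ and }i'\in J\setminus I\}.
\]

\begin{lemma}\label{lem:block}
Fix a nonempty $J$. Each $O_{I,J}$ is fitted by a linear classifier, and each point lies in at most $\lfloor|J|/2\rfloor$ of these sets. If $x$ lies in none of them, then more than half of its coordinates in $J$ are equal to $\max_{i\in J}x_i$.
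\end{lemma}

\begin{proof}
The sign of $x_i-x_{i'}$ fits $O_{I,J}$ for any $i\in I$ and $i'\in J\setminus I$. Two sets $O_{I,J}$ with different $I$ of the same size are disjoint. For the last assertion, let $I$ be the set of coordinates at which the maximum is attained. If $|I|\le|J|/2$, then $x\in O_{I,J}$.
\end{proof}

We run this cover in many small blocks at once, and tie the blocks together by a single linear relation. Identify $\R^d$ isometrically with
\[
W\coloneqq\{x\in\R^{d+1}:x_1+\dots+x_{d+1}=0\}.
\]
Every nonzero $x\in W$ has at least one and at most $d$ positive coordinates. So if $\Lambda(d,k)=d$, we can apply Lemma~\ref{lem:upper} to the half-spaces $\{x_i>0\}$.

Otherwise, put $s\coloneqq2\Lambda(d,k)-d-1$. Then $d/k\le s\le d+1$, and $s\equiv d+1\pmod2$. Since $k$ is odd, $sk\equiv d+1\pmod 2$ as well, so the inequality $sk\ge d$ improves to $sk\ge d+1$. It follows that $[d+1]$ can be partitioned into $s$ blocks $J_1,\dots,J_s$, each of odd size at most $k$. For each block $J_b$, we take all the sets $O_{I,J_b}\cap W$, together with
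\[
O_b\coloneqq\{x\in W:x_i>0\text{ for more than half of the }i\in J_b\}.
\]
The set $O_b$ is open, and it is fitted by the majority vote of the signs of the coordinates in $J_b$.

These sets cover the sphere. Indeed, a nonzero $x\in W$ has a positive coordinate, say in the block $J_b$. If $x$ lies in no $O_{I,J_b}$, then by Lemma~\ref{lem:block} more than half of its coordinates in $J_b$ equal their maximum, which is positive. Hence $x\in O_b$. The overlap degree is at most
\[
\sum_{b=1}^s\left(\frac{|J_b|-1}{2}+1\right)=\frac{d+1+s}{2}=\Lambda(d,k).
\]
Lemma~\ref{lem:upper} now gives $\LR_{\Maj_k}(\cH^d_\gamma,0)\le\Lambda(d,k)$ for all $\gamma$ close enough to $1$. For a given $d$ only finitely many covers arise, so the threshold can be taken to depend on $d$ alone. \qed

\begin{remark}
A subset of the sphere that is fitted by a member of $\Hom_k$ is strongly $k$-antipodal-free. The cover above therefore shows that Theorem~\ref{thm:cover}(ii) is sharp for every odd $k$.
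\end{remark}

\section{Proof of Theorem~\ref{thm:rank}}\label{sec:rank}

\ranktheorem*

\paragraph{The lower bound.}
Let $h(x)=g(Px)$ be a member of $\Rank_k$, and suppose that $P(w+w')=0$ for two unit vectors $w,w'$. Then $w$ and $-w'$ have the same norm and the same projection. So there is an orthogonal map $T$ that fixes the range of $P$ pointwise and sends $w$ to $-w'$. Since $h\circ T=h$,
\[
\loss_{\mu_w}(h)=\loss_{\mu_{-w'}}(h)=1-\loss_{\mu_{w'}}(h).
\]
Hence the set $\{w:\loss_{\mu_w}(h)<1/2\}$ is $k$-antipodal-free. The bound follows from Lemma~\ref{lem:lower} with $\epsilon_0=1/2$ and Theorem~\ref{thm:cover}(i).

\paragraph{The upper bound.}
The case $k=1$ is part of Theorem~\ref{thm:majority}, so let $k\ge2$. This time we apply Lemma~\ref{lem:block} to one large block. The points it misses are detected by a sum of cubes, and a sum can be shared out among hypotheses of low rank.

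\begin{claim}\label{claim:cubes}
Let $x\in\R^n$ be nonzero with $\sum_ix_i=0$. If more than half of its coordinates equal $\max_ix_i$, then $\sum_ix_i^3<0$.
\end{claim}

\begin{proof}
The maximum is positive, so we may scale it to be $1$. For $t\le1$ we have $t^3-3t=2+(t+1)^2(t-2)\le2$, and at $t=1$ the value is $-2$. Therefore $\sum_ix_i^3=\sum_i(x_i^3-3x_i)<0$.
\end{proof}

Let $s\coloneqq\lceil(d+2)/k\rceil$ and $n\coloneqq d+2-s$. Then $2\le n\le s(k-1)$, so $[n]$ is a disjoint union of $s$ sets $J_1,\dots,J_s$ of size at most $k-1$. Identify $\R^d$ isometrically with
\[
\Bigl\{(x,y)\in\R^n\times\R^s:\sum_ix_i=0\ \text{ and }\ \sum_by_b=0\Bigr\}.
\]
We take the sets $\{(x,y):x\in O_{I,[n]}\}$, together with the $s$ sets $\{\phi_b>0\}$, where
\[
\phi_b(x,y)\coloneqq y_b-\sum_{i\in J_b}x_i^3.
\]
Each $\phi_b$ is an odd polynomial in at most $k$ linear forms. Its sign therefore belongs to $\Rank_k$ and fits $\{\phi_b>0\}$.

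To see that these sets cover the sphere, take $(x,y)\ne0$ with $x$ in no $O_{I,[n]}$. If $x\ne0$, then Lemma~\ref{lem:block} and Claim~\ref{claim:cubes} give $\sum_b\phi_b=-\sum_ix_i^3>0$. If $x=0$, then some $y_b$ is positive. In both cases some $\phi_b$ is positive.

Since $k\ge2$, we have $s\le\lceil d/k\rceil+1$. So the overlap degree is at most
\[
\left\lfloor\frac n2\right\rfloor+s=\left\lfloor\frac{d+s}{2}\right\rfloor+1\le\left\lceil\frac{d+\lceil d/k\rceil}{2}\right\rceil+1=\left\lceil\frac d2+\frac d{2k}\right\rceil+1,
\]
and Lemma~\ref{lem:upper} completes the proof as before. A set fitted by a member of $\Rank_k$ is $k$-antipodal-free, so this cover also shows that Theorem~\ref{thm:cover}(i) is sharp to within one. \qed

\section{Proof of Theorem~\ref{thm:margin}}\label{sec:margin}

\margintheorem*

\paragraph{The lower bound.}
An accurate hypothesis $g(Px)$ must see a substantial part of the target direction $w$. We first bound the overlap of covers with this property, by another adaptation of the surjectivity argument of~\cite{BHH26}.

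\begin{lemma}\label{lem:spectral}
Let $A_1,\dots,A_m$ be an open cover of $\bbS^{d-1}$ with overlap degree $L$, and let $\alpha>0$. Suppose that there are projections $P_j$ of rank at most $k$ with $|P_jw|>\alpha$ for all $w\in A_j$. Then $L\ge d+1-k/\alpha^2$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of probability vectors in $\R^m$ with at most $L$ nonzero entries. A partition of unity subordinate to the cover is a continuous map $f\colon\bbS^{d-1}\to Y$. For $y\in Y$, the matrix $Q_y\coloneqq\sum_jy_jP_j$ is positive semidefinite with trace at most $k$. Let $M_y$ be obtained from $Q_y-\alpha^2I$ by replacing its negative eigenvalues with zero. Then $M_y$ has rank at most $k/\alpha^2$, and it is a continuous and semialgebraic function of $y$.

The continuous map $v(w)\coloneqq M_{f(w)}w$ satisfies
\[
\inp{v(w)}{w}\ge\sum_jf_j(w)|P_jw|^2-\alpha^2>0.
\]
So $v/|v|$ is homotopic to the identity of $\bbS^{d-1}$, and in particular it is surjective. It follows that the semialgebraic set $\{(y,z):y\in Y,\ z\in\operatorname{range}M_y\}$ projects onto $\R^d$. This set has dimension at most $L-1+k/\alpha^2$, and a projection cannot increase the dimension of a semialgebraic set~\cite[Section 2.8]{BCR98}.
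\end{proof}

Choose $\alpha\in(0,\theta)$ with $k/\alpha^2\le k/\theta^2+1$, and put $\beta\coloneqq\sqrt{1-\alpha^2}-\gamma>0$. For $z\in\bbS^{d-1}$, let $B(z)$ be the set of points of the sphere within distance $\beta$ of $z$, and let $\epsilon_0\coloneqq\nu(B(z))$.

Let $h(x)=g(Px)$ belong to $\Rank_k$, and suppose that $|Pw|\le\alpha$. The direction $z$ of $w-Pw$ satisfies $\inp{w}{z}=\sqrt{1-|Pw|^2}\ge\gamma+\beta$. Thus $c_w=1$ on $B(z)$ and $c_w=-1$ on $B(-z)$. The orthogonal map $2P-I$ exchanges these two sets and leaves $h$ unchanged, so $\loss_{\mu_w}(h)\ge\epsilon_0$.

Consequently, for $\epsilon<\epsilon_0$, the cover given by Lemma~\ref{lem:lower} satisfies the assumption of Lemma~\ref{lem:spectral}. We conclude that $\LR_{\Rank_k}(\cH^d_\gamma,\epsilon)\ge d+1-k/\alpha^2\ge d-k/\theta^2$.

\paragraph{The upper bound.}
We first build schemes that save a constant fraction of the dimension while $\rho$ stays constant. We then place about $1/\theta^2$ copies side by side. The first step uses Kashin's theorem on almost Euclidean subspaces of $\ell_1^N$.

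\begin{theorem}[\cite{Kas77,GG84}]\label{thm:kashin}
There is an absolute constant $\kappa\in(0,1]$ such that for every $N$, the space $\R^N$ has a subspace of dimension $\lfloor0.9N\rfloor$ on which $\|x\|_1\ge\kappa\sqrt N\,|x|$.
\end{theorem}

We also use the fact that a compact metric space of covering dimension $n-1$ has finite closed covers with overlap degree at most $n$ by sets of arbitrarily small diameter. For $\bbS^{n-1}$ and diameter at most $1/4$, assigning to each set the linear classifier of one of its points gives a $(1/2,n)$-scheme in $\R^n$ over $\Maj_1$. We call it the \emph{linear scheme}.

\begin{lemma}\label{lem:kashin}
For every integer $t\ge1$, there is a $(\kappa/14,\,7t)$-scheme in $\R^{8t}$ over $\Maj_{10t+1}$.
\end{lemma}

\begin{proof}
Let $N\coloneqq10t+1$. The subspace from Theorem~\ref{thm:kashin} meets the hyperplane $\sum_ix_i=0$ in dimension at least $9t-1\ge8t$. Identify $\R^{8t}$ with a subspace $E$ of this intersection. Put $\tau\coloneqq\kappa/(4\sqrt N)$. The unit sphere of $E$ is the union of the closed sets
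\[
C_0\coloneqq\{x:x_i\ge\tau\text{ for at least }6t+1\text{ indices}\},\qquad
C'\coloneqq\{x:x_i>\tau\text{ for at most }6t\text{ indices}\}.
\]

A displacement of length less than $\kappa/14$ changes fewer than $(\kappa/14)^2/\tau^2=16N/196<t$ coordinates by $\tau$ or more. So every point in the $(\kappa/14)$-neighborhood of $C_0$ has at least $5t+1$ positive coordinates, and the majority vote of the signs of all $N$ coordinates fits this neighborhood. (If a coordinate vanishes on $E$, replace its vote by any linear classifier.)

To cover $C'$, let $p(x)\in\R^N$ have coordinates $(x_i-\tau)_+$. The positive coordinates of a unit vector $x\in E$ sum to $\|x\|_1/2\ge\kappa\sqrt N/2$. Hence $\|p(x)\|_1\ge\kappa\sqrt N/4$, and so $|p(x)|\ge\kappa/4$. Since $\inp{x}{p(x)}\ge|p(x)|^2$, the direction $\hat p(x)$ satisfies $\inp{x}{\hat p(x)}\ge\kappa/4$.

The map $\hat p$ sends $C'$ continuously into the set of unit vectors with at most $6t$ nonzero coordinates, which is compact of dimension $6t-1$. Cover this set by finitely many closed sets of diameter at most $\kappa/8$, with overlap degree at most $6t$, and take their nonempty preimages in $C'$. If $u$ is a point of one of the closed sets, then $\inp{x}{u}\ge\kappa/8$ on its preimage. The linear classifier of $u$ therefore fits the $(\kappa/8)$-neighborhood of the preimage. Together with $C_0$, these sets have overlap degree at most $6t+1\le7t$.
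\end{proof}

\begin{lemma}\label{lem:sum}
Given $(\rho,L_i)$-schemes in $\R^{n_i}$ over $\Maj_k$ for $i=1,\dots,r$, there is a $(\rho/\sqrt r,\ \sum_iL_i)$-scheme in $\R^{n_1}\oplus\dots\oplus\R^{n_r}$ over $\Maj_k$.
\end{lemma}

\begin{proof}
Write $w=(w_1,\dots,w_r)$. For each set $C$ of the $i$th scheme, with hypothesis $h$, take the set of unit vectors $w$ with $|w_i|\ge1/\sqrt r$ and $\hat w_i\in C$, and give it the hypothesis $z\mapsto h(z_i)$. These sets are closed and cover the sphere, with overlap degree at most $\sum_iL_i$. If $w$ is in such a set and $|z-w|<\rho/\sqrt r$, then $z_i/|w_i|$ is at distance less than $\rho$ from $\hat w_i$. As $h$ is homogeneous, $h(z_i)=1$ and $h(-z_i)=-1$.
\end{proof}

Since $\Lambda(5,3)=4$, Section~\ref{sec:majority} and Lemma~\ref{lem:upper}(b) provide a $(\rho_1,4)$-scheme in $\R^5$ over $\Maj_3$, for an absolute constant $\rho_1>0$. Let $\rho_0\coloneqq\min\{\rho_1,\kappa/14\}$ and $\gamma_1\coloneqq\sqrt{1-\rho_0^2/9}$.

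Now let $d\ge5$, $k\ge3$ and $\gamma\ge\gamma_1$, and put $t\coloneqq\min\{\lfloor(k-1)/10\rfloor,\lfloor d/8\rfloor\}$. If $t\ge1$, take the scheme of Lemma~\ref{lem:kashin} and set $n\coloneqq8t$. If $t=0$, take the scheme in $\R^5$ and set $n\coloneqq5$. In both cases we have a $(\rho_0,L_0)$-scheme in $\R^n$ over $\Maj_k$ with
\[
L_0\le\frac{7n}{8}\qquad\text{and}\qquad\frac{\min\{d,k\}}{3}\le n\le d.
\]
Let $\ell\coloneqq\lfloor\min\{d/n,\ \rho_0^2/(9\theta^2)\}\rfloor$, which is at least $1$. Apply Lemma~\ref{lem:sum} to $\ell$ copies of this scheme, together with the linear scheme in the remaining $d-\ell n$ dimensions, if there are any. The result is a $(\rho,L)$-scheme in $\R^d$ with $\rho\ge\rho_0/\sqrt{2\ell}\ge3\theta/\sqrt2>2\theta$, and
\[
d-L\ge\frac{\ell n}{8}\ge\frac1{16}\min\left\{d,\frac{\rho_0^2\,n}{9\theta^2}\right\}\ge\frac{\rho_0^2}{432}\min\left\{d,\frac k{\theta^2}\right\}.
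\]
Lemma~\ref{lem:upper}(a) gives the upper bound with $c=\rho_0^2/432$. \qed

\end{document}
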